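# Concept learning with geometric hypotheses, by longest paths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobkin and Gunopulos showed that a union of $m$ convex $k$-gons of maximum bichromatic discrepancy, for $n$ weighted points in the plane, can be found in $O(n^{\min(m\alpha-1,\,2mk-1)}\log n)$ time. Here $mk\ge 2$ is constant and $\alpha$ is the VC-dimension of the $k$-gons on the input. We give a short, self-contained proof that also removes the logarithm. Its only optimization step is a longest path computation in an acyclic graph, and it needs no dynamic data structure. The same argument gives $O(n^{3k-1})$ time for convex $k$-hedra in three dimensions.

## 1 The Minimizing Disagreement Problem for Polygons

A learner that receives noisy labeled examples looks for a hypothesis that misclassifies as few of them as possible. This is the *minimizing disagreement problem*. Give the positive examples weight $+1$ and the negative ones weight $-1$. The error of a hypothesis is then the number of positive examples minus the weight that it contains, so the task is to find a hypothesis of maximum weight.

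The main theorem of Dobkin and Gunopulos ([DG], Theorem 1) solves this problem for unions of convex polygons. Their proof fixes all but two of the halfplanes and finds the last two by rotational sweeps. The sweeps update a dynamic structure for halfplane discrepancy, which follows [DE] and is assembled from dynamic one-dimensional structures ([DGM]). The dependence on the VC-dimension takes a second algorithm, a case analysis of optimal polygons, and the computation of a largest convex subset ([EG]).

Fischer and Kwek ([FK], see the account in [EGR]) later found a best single $k$-gon in $O(kn^6)$ time, which is faster when $k\ge4$. Eden, Glinskih and Raskhodnikova ([EGR]) obtain faster learners for small $k$ by optimizing approximately. For two halfspaces there is a simple method that walks through all pairs of positions in the dual arrangement. It takes $O(n^4)$ time in the plane ([GHPSS]) and $O(n^6)$ time in three dimensions ([NPF]), which misses the bounds of [DG] by almost a factor of $n$.

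We keep from [DG] the step of fixing all but two halfplanes, and replace the rest. To see the idea, take two halfplanes $A$ and $B$ that contain a fixed input point $o$. Turn $A$ into $B$ about the point $v$ where their boundaries cross. The weight of $A\cap B$ is the weight of $A$ minus the weight of the points that leave on the way. The line $ov$ separates the points that leave from those that enter, and lines through $o$ split the input in only $O(n)$ ways. Once we guess this split, every point can move in one direction only, and the best pair $A,B$ is given by a longest path in an acyclic graph of size $O(n^2)$. The dependence on the VC-dimension needs no algorithm, because it follows from the Erdős–Szekeres theorem.

Formally, let $S\subset\mathbb R^d$ be a set of $n$ points, $d\ge2$, and let $\chi:S\to\mathbb R$ be a weight function. The *bichromatic discrepancy* of a region $R$ is
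$$\Delta(R)=\sum_{p\in S\cap R}\chi(p).$$
A convex *$k$-gon* ($d=2$) or *$k$-hedron* ($d=3$) is an intersection of $k$ halfspaces, possibly unbounded. A set $T\subset S$ is *shattered* by $k$-gons if each of its subsets is the intersection of $T$ with a $k$-gon. The VC-dimension $\alpha$ is the largest size of a shattered subset of $S$.

Our conventions are those of [DG]. The dimension and the number of halfspaces are constants, and we work on a RAM with unit-cost arithmetic. The points are in general position: no $d+1$ of them lie on a hyperplane. We take $n>d$, since smaller inputs are trivial. A hypothesis has at least two halfspaces. This is implicit in [DG], whose algorithm begins by fixing $k-2$ of them. For $m=k=1$ the formula would read $O(n\log n)$, a bound proved neither there nor here (see [MP] for conditional lower bounds on that problem).

## 2 The maximum bichromatic discrepancy of combinations of halfspaces

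An affine function $f$ with no zero on $S$ *defines* the *cut* $\{p\in S: f(p)>0\}$. The cuts are exactly the intersections of $S$ with halfspaces, and the complement of a cut is a cut. Let $G$ be the graph whose vertices are the cuts, in which two cuts that differ only in the point $p$ are joined by an edge with *label* $p$. This is the familiar cell graph of the dual arrangement. We first show how to build it directly.

**Lemma 1** *The graph $G$ has $O(n^{d-1})$ edges with any given label, and $O(n^d)$ edges and vertices in all. It can be built, with a defining function for each cut, in $O(n^{d+1})$ time.*

**Proof** Choose a set $D$ of $d$ points of $S$ and one side of the hyperplane through $D$. For every $Q\subset D$, the points strictly on that side form a cut together with $Q$. Indeed, take an affine function $h$ that vanishes on $D$ and is positive on that side, and an affine function $e$ that is $1$ on $Q$ and $-1$ on $D\setminus Q$. Then $h+\epsilon e$ defines this set for a small $\epsilon>0$, which we can find in $O(n)$ time. As $Q$ varies, these cuts form a $d$-cube in $G$ (a 4-cycle in the planar case) whose labels are the points of $D$.

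These $2\binom nd$ cubes cover $G$. If $A$ and $A\cup\{p\}$ are adjacent cuts, a positive combination of their defining functions vanishes at $p$. This gives a hyperplane through $p$ that separates $A$ from the remaining points. Turn it about the points it touches until it touches $d$ points. No point is crossed, so the edge lies in one of the cubes. Every cut lies on an edge, since a halfspace can be tilted slightly and then translated across the points one at a time.

A given label occurs in $2\binom{n-1}{d-1}$ cubes, and the counts follow. To glue the cubes together, write their $O(n^d)$ vertices as strings of $n$ bits and identify equal strings by radix sort. □

For a cut $P$, direct the edges of $G$ by the following rule: *points of $P$ may only leave, and all other points may only enter.* Call the result $G_P$. (It is the diagram of Edelman's poset of regions, [E].) Along a directed path no point changes sides twice. In particular, $G_P$ is acyclic.

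Fix a point $o\in S$, and call the endpoints of the edges with label $o$ *base cuts*. There are $O(n^{d-1})$ of them. The next lemma shows that these few orientations suffice.

**Lemma 2** *If the cuts $A$ and $B$ both contain $o$, then $G_P$ has a directed path from $A$ to $B$ for some base cut $P$.*

**Proof** Let $f$ and $g$ define $A$ and $B$. Perturb $g$, without changing $B$, so that the ratios $g(p)/f(p)$ for $p\in S$ are distinct. This is possible because each coincidence is a nontrivial linear condition on $g$. Scale the functions so that $f(o)=g(o)=1$, and put
$$P=\{p\in S: f(p)>g(p)\}.$$
The only zero of $f-g$ on $S$ is $o$. Hence $P$ and $P\cup\{o\}$ are both cuts, and $P$ is a base cut.

Now follow the cut defined by $(1-t)f+tg$ as $t$ goes from $0$ to $1$. A point $p$ changes sides only when $g(p)/f(p)=1-1/t$. So the points change one at a time, and we obtain a path in $G$ from $A$ to $B$. A point that leaves has $f(p)>0>g(p)$, so it is in $P$. A point that enters has $f(p)<0<g(p)$, so it is not. □

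We can now optimize any fixed Boolean combination of halfspaces. For a cut $C$, write $C_p=1$ if $p\in C$ and $C_p=0$ otherwise.

**Lemma 3** *Fix $r\ge2$ and $F:\{0,1\}^r\to\{0,1\}$. In $O(n^{dr-1})$ time we can find cuts $C^1,\dots,C^r$, with defining functions, that maximize*
$$\sum_{p\in S}\chi(p)\,F(C^1_p,\dots,C^r_p).$$

**Proof** Build $G$. Try all $O(n^{d(r-2)})$ choices of $C^3,\dots,C^r$. With each, try the four ways of writing $C^1$ as $A$ or $S\setminus A$ and $C^2$ as $B$ or $S\setminus B$, for unknown cuts $A$ and $B$. In each trial the objective has the form
$$\Phi(A,B)=\sum_{p\in S}\varphi_p(A_p,B_p)$$
with known tables $\varphi_p:\{0,1\}^2\to\mathbb R$. In some trial the overall optimum is attained with $o\in A\cap B$.

For each base cut $P$, assign lengths to the arcs of $G_P$. An arc that changes the bit of $p$ from $s$ to $1-s$ gets length $\varphi_p(s,1-s)-\varphi_p(s,s)$. Add a source, with an arc of length $\Phi(A,A)$ to every cut $A$.

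Consider a path from the source whose first cut is $A$ and whose last cut is $B$. No point changes twice, so the path changes exactly the points on which $A$ and $B$ differ, each from $A_p$ to $B_p$. Its length is therefore
$$\Phi(A,A)+\sum_{p:\,A_p\ne B_p}\bigl(\varphi_p(A_p,B_p)-\varphi_p(A_p,A_p)\bigr)=\Phi(A,B).$$
Thus every path from the source to a cut gives a solution whose value is the length of the path. By Lemma 2, an optimal solution arises in this way for some trial and some $P$. So we return the solution given by the longest of all these paths.

Since $G_P$ is acyclic, one pass in topological order finds its longest path from the source to a cut in $O(n^d)$ time. A trial makes $O(n^{d-1})$ such passes, and it computes the values $\Phi(A,A)$ once, in $O(n^{d+1})$ time. As $d+1\le 2d-1$, a trial takes $O(n^{2d-1})$ time. The total is $O(n^{d(r-2)+2d-1})=O(n^{dr-1})$. □

## 3 The maximum bichromatic discrepancy of k-gons and k-hedra

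It remains to account for $\alpha$. We show that $\alpha<2k$ can happen only for inputs of bounded size. This follows at once from the theorem of Erdős and Szekeres ([ES]) that large planar sets in general position have large subsets in convex position. For completeness we include a crude version of the pigeonhole proof of Moshkovitz and Shapira ([MS]).

**Lemma 4** *If $d=2$ and $n>2^{4k^2}$, then $\alpha\ge2k$.*

**Proof** Choose an $x$-axis on which the points have distinct coordinates, and order them from left to right. A *cup* is a left-to-right sequence of points whose successive slopes increase, and a *cap* is one whose slopes decrease. Suppose that no cup or cap has $2k$ points. For $p<q$, let $\lambda(p,q)\in\{1,\dots,2k\}^2$ record the sizes of the longest cup and the longest cap that end with $p,q$. Put $\Lambda(q)=\{\lambda(p,q):p<q\}$. If $p<q<u$, then $u$ extends either every cup or every cap that ends with $p,q$, so $\lambda(q,u)\neq\lambda(p,q)$. Hence $\lambda(q,u)\in\Lambda(u)\setminus\Lambda(q)$ whenever $q<u$. The $n$ sets $\Lambda(q)$ are therefore distinct, which contradicts $n>2^{4k^2}$.

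So $S$ has a subset $T$ of $2k$ points in convex position. Any subset of $T$ consists of at most $k$ runs of consecutive vertices, and one halfplane removes a run while keeping the rest of $T$. Thus $T$ is shattered. □

**Theorem 1** *Let $m,k$ be constants with $mk\ge2$. Given $n$ points in general position in the plane, with arbitrary real weights, we can find $m$ convex $k$-gons whose union has maximum bichromatic discrepancy, and compute that discrepancy, in $O(n^{\min(m\alpha-1,\,2mk-1)})$ time.*

**Proof** Apply Lemma 3 with $d=2$ and $r=mk$, where $F$ is an OR of $m$ ANDs of $k$ variables each. This takes $O(n^{2mk-1})$ time, which is the stated bound if $\alpha\ge2k$. If $1\le\alpha<2k$, then $n$ is bounded by a constant by Lemma 4, and the same algorithm takes $O(1)$ time. □

The three-dimensional result ([DG], Theorem 2) needs no further work, and it also loses its logarithm.

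**Theorem 2** *Let $k\ge2$ be a constant. Given $n$ points in general position in $\mathbb R^3$, with arbitrary real weights, we can find a convex $k$-hedron of maximum bichromatic discrepancy in $O(n^{3k-1})$ time.*

**Proof** Apply Lemma 3 with $d=3$ and $r=k$, where $F$ is the AND of its variables. □

## 4 Remarks and future directions

General position enters Section 2 only through Lemma 1. For any $S$, the cuts correspond to the cells into which the $n$ hyperplanes $\{f:f(p)=0\}$ divide the $(d+1)$-dimensional space of affine functions. The counts in Lemma 1 are the standard bounds for hyperplanes through the origin, and any arrangement of $n$ hyperplanes in $\mathbb R^{d+1}$ can be built in $O(n^{d+1})$ time ([EOS]). With this substitution Lemma 3 also holds for degenerate inputs. Lemma 4 does need general position.

We have aimed at a short proof rather than the best use of time and space. Lemma 1 stores $O(n^{d+1})$ bits, and Lemma 3 solves its longest path problems independently, although they are all posed on orientations of one graph. Sharing work between them is a natural way to look for a smaller exponent.
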